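# A homogeneous algorithm for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinder and Ye set aside the homogeneous interior point algorithm for nonconvex problems because its measure of progress, the KKT error, need not decrease. We give an extension that does not use this measure. With the dual residual aimed at zero, the points of the homogeneous central path are exactly the stationary points of an explicit one-parameter family of smooth primal functions. Under a growth condition, but with no convexity or constraint qualification, regularized Newton steps on this family lead from any starting point to an approximate KKT point or a Farkas certificate for the linearized constraints. With a suitable weight in the path, the number of steps is polynomial in the number $m$ of constraints and the inverse accuracy, and independent of the dimension. On convex quadratically constrained quadratic programs with variable bounds, started on the path, the same algorithm takes $\sqrt m$ Newton steps up to logarithmic factors.

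The parameter of our family is not the complementarity gap, and this change is necessary. On smooth problems with three constraints, reaching a fixed wide neighborhood of the path at a *prescribed* small gap can require exponentially many evaluations in the dimension, for every randomized algorithm.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad a(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $a:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and need not be convex.

The homogeneous algorithm was introduced by Ye, Todd and Mizuno [18] for linear programming and extended to convex problems by Andersen and Ye [1]. It uses positive variables $s,y\in\mathbb R^m$ and $\tau,\kappa\in\mathbb R$, and the residuals

$$r_P=\tau a(x)+s,\qquad r_D=\tau\nabla f(x)+\nabla a(x)^Ty,\qquad r_G=\kappa-a(x)^Ty .$$

(In [1] the primal variable is $\tau x$, and the last residual has the extra term $x^Tr_D$, which vanishes with $r_D$.) The central path consists of the solutions of

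$$r_P=\theta e,\qquad r_G=\theta,\qquad s_iy_i=\theta\ \ \forall i,\qquad \tau\kappa=\gamma\theta, \tag{2a}$$

$$r_D=0, \tag{2b}$$

for $\theta>0$. We call $\theta$ the *gap*. For $\gamma=1$ this is the classical path with initial residuals $(e,0,1)$. We allow any weight $\gamma\ge1$. As $\theta\to0$, a limit with $\tau>0$ is a KKT point, and a limit with $\kappa>0$ is a Farkas certificate.

Hinder and Ye [10] observed that the KKT error is an unsuitable measure of progress without convexity. They therefore based their one-phase interior point method (IPM) on Lustig's infeasible-start algorithm, and reported that it inherits a sensitivity to initialization. Haeser, Hinder and Ye [9, Section 1] describe the nonconvex extension of the homogeneous algorithm as unknown. The later work on homogeneous models that we know of, such as [3, 15], assumes convexity. For the ordinary log barrier with nonconvex constraints there are iteration bounds [11] and results on the existence of central paths [5].

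Our main contribution is such an extension, together with a proof that the usual parametrization of the path cannot be kept.

1. **A variational principle (Theorem 1).** Hold $\nu=\theta\prod_i y_i^{2/\gamma}$ fixed instead of $\theta$. Then (2a) determines all other variables from $x$, and $r_D/\tau$ is the gradient of an explicit function $\Phi_\nu(x)$.
2. **Nonconvex problems (Theorem 2).** Under a growth condition, descent on $\Phi_\nu$ finds a point satisfying (2a) and $\|r_D\|\le\theta\le\epsilon$. The number of steps is dimension-free and polynomial in $1/\epsilon$. For $\gamma=m$ it is also polynomial in $m$.
3. **Convex problems (Theorem 3).** For convex quadratic data with variable bounds and a central start, the same algorithm with $\gamma=m$ has the classical $\sqrt m\log(1/\epsilon)$ bound, up to a doubly logarithmic factor.
4. **A lower bound (Theorem 4).** Finding a point near the path with $\epsilon^{1+c}\le\theta\le\epsilon$ can require $\exp(\Omega(n))$ evaluations, although such points exist. Here $c>0$ depends on the width of the neighborhood, and $\epsilon$ is small.

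Thus reaching the path with gap *at most* $\epsilon$ is tractable, while reaching it with gap *about* $\epsilon$ is not.

Several ingredients are classical. The function $\Phi_\nu$ is built from Karmarkar's potential [14] in the multiplicative form of Iri and Imai [13]. For linear programs, de Ghellinck and Vial [8] and Anstreicher [2] combined a feasibility potential with the objective. The weight $\gamma=m$ imitates Renegar [16]. Our shifted slacks and two types of step follow [10]. The lower bound hides a long curve, as in fixed point lower bounds [12, 17], and uses the random-direction argument familiar from [7].

Section 2 derives the algorithm. Section 3 gives its guarantees, and Section 4 gives the lower bound. The longer proofs are in the appendices.

**Notation.** The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $q=m+\gamma$ and $v(x)=\max\{0,a_1(x),\dots,a_m(x)\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

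## 2 A simple homogeneous algorithm

The residuals always satisfy

$$y^Tr_P+\tau r_G=s^Ty+\tau\kappa. \tag{3}$$

Hence (2a) implies

$$\tau+e^Ty=q, \tag{4}$$

so $\tau$ and $y$ are bounded.

### 2.1 The merit function

For a shift $\eta>v(x)$, let $\bar s=\eta e-a(x)$. For $\nu>0$ define

$$G(x,\eta)=\Big(\frac{\eta^{q}}{\prod_i\bar s_i}\Big)^{1/\gamma},\qquad U_\nu(x,\eta)=f(x)-\eta+\frac{\gamma G^2}{2\nu},\qquad \Phi_\nu(x)=\min_{\eta>v(x)}U_\nu(x,\eta).$$

We write $\mu=G^2/\nu$ and associate with $(x,\eta)$ the variables

$$\tau=\eta/\mu,\qquad\theta=\tau\eta,\qquad y_i=\eta/\bar s_i,\qquad s=\tau\bar s,\qquad\kappa=\gamma\eta. \tag{5}$$

**Theorem 1.** *Let $f,a$ be $C^2$, $\gamma\ge1$ and $\nu>0$. For every $x\in\mathbb R^n$ the minimum defining $\Phi_\nu(x)$ is attained at a unique $\eta$, and $\Phi_\nu$ is $C^2$. At this $\eta$, the variables (5) form the unique positive solution of (2a) with $\theta\prod_iy_i^{2/\gamma}=\nu$. They satisfy*

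$$r_D=\tau\nabla\Phi_\nu(x).$$

*In particular, the central path (2) consists exactly of the stationary points of the functions $\Phi_\nu$, $\nu>0$.*

*Proof.* Let $P=\gamma\log G$. We differentiate along a direction $(d,\zeta)$ in $(x,\eta)$-space, writing

$$u=\frac{\zeta}{\eta},\qquad b_i=\frac{\zeta-\nabla a_i^Td}{\bar s_i}-u,\qquad k_i=\frac{d^T\nabla^2a_i\,d}{\bar s_i}.$$

Then $P'=\gamma u-e^Tb$ and $P''=-\gamma u^2+2u\,e^Tb+\|b\|^2+e^Tk$. The last term of $U_\nu$ has derivatives $\mu P'$ and $\mu(P''+2P'^2/\gamma)$. Therefore

$$U_\nu''=d^T\nabla^2f\,d+\mu\Big(e^Tk+\|b\|^2+\frac{(e^Tb)^2+P'^2}{\gamma}\Big). \tag{6}$$

Since $\gamma u=P'+e^Tb$, taking $d=0$ shows $\partial_\eta^2U_\nu>0$.

The function $U_\nu$ tends to infinity as $\eta\to\infty$, and also as $\eta\downarrow v(x)$ if $v(x)>0$. If $v(x)=0$ then $G\le\eta$, so $U_\nu-f$ tends to zero from below as $\eta\downarrow0$. In both cases there is a unique minimizer. It is a $C^2$ function of $x$ by the implicit function theorem.

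By (5), $r_P=\theta e$, $s_iy_i=\theta$ and $\tau\kappa=\gamma\theta$. The equation

$$\partial_\eta U_\nu=-1+\mu\Big(\frac q\eta-\sum_i\frac1{\bar s_i}\Big)=0$$

is (4), and then (3) gives $r_G=\theta$. Since $G=\eta\prod_iy_i^{1/\gamma}$, we have $\nu=G^2/\mu=\theta\prod_iy_i^{2/\gamma}$. Moreover,

$$\nabla\Phi_\nu=\nabla_xU_\nu=\nabla f+\mu\sum_i\nabla a_i/\bar s_i=r_D/\tau.$$

Conversely, take a positive solution of (2a) with this value of $\nu$, and put $\eta=\theta/\tau$. Then $s=\tau\bar s$, $y_i=\eta/\bar s_i$ and $G^2/\nu=\eta^2/\theta$, so (5) holds. By (4), $\eta$ is the minimizer. ∎

From now on, the variables attached to $(x,\nu)$ are those of Theorem 1. Computing them takes one evaluation of $a$ and a scalar convex minimization, which we treat as exact.

### 2.2 Direction computation

A *stabilization step* keeps $\nu$ fixed. It tries $\delta=0,\nu,2\nu,4\nu,\dots$ and accepts the first value for which $\nabla^2\Phi_\nu(x)+\delta I$ is positive definite and

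$$d=-(\nabla^2\Phi_\nu(x)+\delta I)^{-1}\nabla\Phi_\nu(x)\quad\text{satisfies}\quad\Phi_\nu(x+d)\le\Phi_\nu(x)+\tfrac14\nabla\Phi_\nu(x)^Td. \tag{7}$$

It then sets $x\gets x+d$. With $\bar y=y/\tau$, the Hessian of $\Phi_\nu$ differs by a matrix of rank at most two from

$$\nabla^2f+\sum_i\bar y_i\nabla^2a_i+\sum_i\frac{\bar y_i}{\bar s_i}\nabla a_i\nabla a_i^T.$$

This is the type of primal Schur complement factorized in [10].

### 2.3 The algorithm

Let $\beta\in(0,1)$ be the small absolute constant fixed in Appendix A.2.

**Algorithm 1.** Input: $x^0\in\mathbb R^n$, $\nu^0>0$, $\gamma\ge1$ and $\epsilon\in(0,1/3]$. Set $(x,\nu)\gets(x^0,\nu^0)$.

- **A.1** Take a stabilization step.
- **A.2** If $\|r_D\|>\theta$, go to A.1.
- **A.3** If $\theta\le\epsilon$, terminate.
- **A.4** Take an *aggressive step*: set $\nu\gets\nu/(1+\beta/\sqrt\gamma)$. Go to A.1.

Every iterate satisfies (2a) exactly. The test in A.2 is equivalent to $\|\nabla\Phi_\nu\|>\eta$. Neither $\theta$ nor $\|r_D\|$ is required to decrease.

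### 2.4 Initialization

Any $(x^0,\nu^0)$ is allowed. If the constraints include lower and upper bounds on every variable, then any $x^0$ can be placed on the path, as follows.

Use the multipliers of the bounds to choose $\bar y>0$ with $\nabla f(x^0)+\nabla a(x^0)^T\bar y=0$. Take $\mu$ so large that $\eta=\gamma\mu-a(x^0)^T\bar y$ and $w_i=(a_i(x^0)+\mu/\bar y_i)/\eta$ are positive. Replace $a_i$ by $a_i/w_i$ and $\bar y_i$ by $w_i\bar y_i$.

Now $\bar s_i\bar y_i=\mu$ and $\eta(1+e^T\bar y)=q\mu$. So $\nabla\Phi_{\nu^0}(x^0)=0$ for $\nu^0=G^2/\mu$.

## 3 Theoretical justification

**Assumption 1.** The functions $f,a$ are $C^2$, and there is $L\ge1$ such that, for all $x$ and $i$, each of
$$-f,\quad -a_i,\quad\|\nabla f\|,\quad\|\nabla a_i\|,\quad\|\nabla^2f\|,\quad\|\nabla^2a_i\|$$
is at most $L(1+v(x))$ at $x$.

For example, the assumption holds for:

- problems with variable bounds and bounded first and second derivatives;
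- convex quadratic data with variable bounds;
- arbitrary quadratic data with a constraint $\|x\|^2\le R^2$.

It does not require feasibility.

### 3.1 Derivation of the termination criterion

**Lemma 1.** *Under Assumption 1, the output of Algorithm 1 satisfies one of the following.*

*(i) With $\bar y=y/\tau$,*
$$v(x)\le\epsilon^{1/3},\qquad\|\nabla f+\nabla a^T\bar y\|\le\epsilon^{1/3},\qquad|\bar y_ia_i|\le\epsilon^{1/3}(1+\|\bar y\|_1)\ \ \forall i.$$

*(ii) $a^Ty>0$, and*
$$\|\nabla a^Ty\|\le6L\epsilon^{1/3}\,a^Ty,\qquad\sum_iy_i(v-a_i)\le\frac{2m}{\gamma}\,a^Ty.$$

*Proof.* We have $v<\eta$ and $\|r_D/\tau\|\le\eta$. Also $\bar y_ia_i=\eta\bar y_i-\mu$, where $\mu=\eta(1+\|\bar y\|_1)/q$ by (4). So (i) holds if $\eta\le\epsilon^{1/3}$.

Otherwise $\tau=\theta/\eta\le\epsilon^{2/3}\le1/2$, and $a^Ty=\kappa-\theta=\eta(\gamma-\tau)\ge\gamma\eta/2$. Now (ii) follows from $\|\nabla a^Ty\|\le\tau\eta+\tau L(1+\eta)$ and $\sum_iy_i(v-a_i)\le y^T\bar s=m\eta$. ∎

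In case (ii), the linearized constraints have no solution of norm less than $1/(6L\epsilon^{1/3})$. If $a$ is convex, there is no feasible point within that distance of $x$.

The infeasibility test of [10] also asks that $y$ be nearly supported on the most violated constraints. The last inequality in (ii) provides this when $\gamma$ is large compared with $m$.

### 3.2 Global convergence of Algorithm 1

Define

$$p=1+\frac m\gamma,\qquad M=\frac{4Lq}{\epsilon}\Big(2+|f(x^0)|+v(x^0)+\nu^0+\frac1{\nu^0}\Big).$$

#### 3.2.1 Convergence of aggressive steps

**Lemma 2.** *Under Assumption 1, for every $x$ and $\nu$,*

$$\theta\Big(\frac{\min\{\theta,1\}}{4Lq}\Big)^{2m/\gamma}\le\nu\le8\theta.$$

*Consequently Algorithm 1 takes $O(\sqrt\gamma\,p\log M)$ aggressive steps, and $\nu\ge M^{-2p}/2$ throughout.*

*Proof.* By (4) and the arithmetic-geometric mean inequality, $\prod_iy_i\le(q/m)^m\le\exp(\gamma)$. This gives the upper bound on $\nu$.

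For any $\eta>v(x)$ we have $\bar s_i\le\eta+L(1+\eta)$, so

$$\eta/\bar s_i\ge\min\{\eta,1\}/(4L). \tag{8}$$

Since $\eta=\theta/\tau\ge\theta/q$, the lower bound follows. Thus $\theta>\epsilon$ implies $\nu>M^{-2p}$, and an aggressive step is taken only in that case. ∎

#### 3.2.2 Convergence of stabilization steps

**Lemma 3.** *Under Assumption 1 there is $B=M^{O(p)}$ such that, at every iterate:*

- *$\mu$, $|\Phi_\nu(x)|$ and $\|\nabla^2\Phi_\nu(x)\|$ are at most $B$;*
- *a stabilization step accepts some $\delta\le B$ and decreases $\Phi_\nu$ by at least $\|\nabla\Phi_\nu(x)\|^2/B$.*

The proof is in Appendix A.1. Its main point is that a rescaling of $\Phi_\nu$ is nonincreasing in both types of step.

#### 3.2.3 Main result

**Theorem 2.** *Under Assumption 1, from any $(x^0,\nu^0)$, Algorithm 1 terminates after $M^{O(1+m/\gamma)}$ evaluations and factorizations. The constant in the exponent is absolute. The output satisfies (2a) and $\|r_D\|\le\theta\le\epsilon$.*

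*Proof.* For each value of $\nu$, every stabilization step after the first starts from a point with

$$\|\nabla\Phi_\nu\|>\eta\ge\nu/(8q)\ge M^{-O(p)}.$$

By Lemma 3 there are $M^{O(p)}$ such steps, each with $O(p\log M)$ trial values of $\delta$. Lemma 2 bounds the number of values of $\nu$. ∎

For $\gamma\ge m$ the bound is $M^{O(1)}$.

### 3.3 Convex quadratic problems

**Theorem 3.** *Suppose $f$ and all $a_i$ are convex quadratic or affine, and the constraints include lower and upper bounds on every variable. Suppose $\nabla\Phi_{\nu^0}(x^0)=0$, as arranged in Section 2.4. Then Algorithm 1 always accepts $\delta=0$, and it terminates after*

$$O\big((\sqrt\gamma+m/\sqrt\gamma)\,\log M\,\log(p\log M)\big)$$

*Newton steps. For $\gamma=m$ this is $O(\sqrt m\,\log M\log\log M)$.*

The proof is in Appendix A.2. The algorithm is not told that the problem is convex, and the problem may be infeasible.

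### 3.4 Behavior of the dual multipliers

For convex problems, the homogeneous algorithm keeps $\tau$ away from zero whenever a KKT point exists [1]. The next result is a local counterpart. Related bounds for one-phase sequences are proved in [9] under convexity or star-convexity hypotheses.

Call a feasible point $x^*$ *calm* if $f(x)+\lambda v(x)\ge f(x^*)$ near $x^*$ for some $\lambda>0$.

**Proposition 1.** *Let $f,a$ be real analytic. Suppose a sequence of points satisfies (2a) and $\|r_D\|\le\theta\to0$, and that $x$ converges to a calm feasible point $x^*$. Then $\tau$ is bounded away from zero. Hence the multipliers $y/\tau$ are bounded and $x^*$ is a KKT point.*

*Proof.* Suppose $\tau\to0$ along a subsequence. Since $\eta(\gamma-\tau)=a^Ty\le qv(x)$, also $\eta\to0$. Consider the semianalytic set

$$\{(x,y,\tau,\eta):\ y,\tau,\eta>0,\ \ y_i\bar s_i=\eta\ \forall i,\ \ \tau+e^Ty=q,\ \ \|r_D\|\le\tau\eta\}.$$

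It has a point $(x^*,y^*,0,0)$ in its closure. By the curve selection lemma [6], some analytic arc starts at that point and lies in the set for $t>0$.

Let $\eta$ and $\bar s_i$ have orders $j\ge1$ and $j_i\ge0$ in $t$. Since $\bar s_i\ge\eta/q$, we have $j_i\le j$. Along the arc,

$$\tau f'=r_D^Tx'-(e^Ty)\,\eta'+\eta\sum_i\bar s_i'/\bar s_i .$$

Therefore $\tau f'/\eta'\to-q+\sum_ij_i/j\le-\gamma$, and so $f'/\eta'\to-\infty$. It follows that $(f-f(x^*))/\eta\to-\infty$. This contradicts calmness, because $v<\eta$. ∎

## 4 Why the gap cannot be prescribed

For $K\ge1$, let $\mathcal N_K(\theta)$ be the set of $(x,s,y,\tau,\kappa)$ with $s,y,\tau,\kappa>0$ such that

$$\|r_D\|\le K\theta\qquad\text{and}\qquad(r_P)_i,\ r_G,\ s_iy_i,\ \tau\kappa\in[\theta/K,K\theta]\quad\forall i.$$

This is the homogeneous analogue of the conditions defining a central sequence in [10]. A *query* at $x$ returns the values and all derivatives of $f$ and $a$ at $x$.

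**Theorem 4.** *There are absolute constants $c,L,n_0>0$, and for each $K\ge1$ constants $c_K,\epsilon_K>0$, such that the following holds. For all $\epsilon\le\epsilon_K$ and $n\ge n_0$ there is a distribution of $C^\infty$ problems (1), with $n$ variables and three constraints, for which:*

1. *Every problem satisfies Assumption 1 with constant $L$, and $|f(0)|+v(0)\le L$.*
2. *For every problem, (2) has a solution for all $\theta>0$ and $\gamma\ge1$.*
3. *Any randomized algorithm making at most $\exp(cn)$ queries outputs a point of $\mathcal N_K(\theta)$ for some $\theta\in[\epsilon^{1+c_K},\epsilon]$ with probability at most $\exp(-cn)$.*

On these problems, a method that moves through the neighborhoods $\mathcal N_K(\theta)$ must either jump over the whole interval $[\epsilon^{1+c_K},\epsilon]$ or make exponentially many queries. In particular, for small $\epsilon$ it cannot efficiently lower $\theta$ by a bounded factor at a time, whatever it does to recenter. By Theorem 2, Algorithm 1 gets past the interval at a cost independent of $n$.

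The proof is in Appendix B, and the idea is as follows. At fixed $\theta$ the barrier parameter is $\mu=\theta/\tau^2$, and $\tau$ depends on $x$ through the size of the multipliers. So one must find a stationary point of a one-parameter family of functions, where the parameter is itself a function of the point. We build a family whose stationary points wind in an exponentially long helix along a hidden curve. The parameter and the point are consistent only far along that curve.

## 5 Conclusion and avenues for improvement

The homogeneous central path has a primal merit function, with no convexity required. Under Assumption 1, this gives a descent algorithm that reaches the path at arbitrarily small gaps. The algorithm must give up control of the exact gap, and Theorem 4 shows that every efficient method must do so.

Three limitations remain. We have not optimized the exponent in Theorem 2, and we do not claim to improve the bound of [11] for Fritz John points. We aim the dual residual at zero, and Assumption 1 excludes unbounded problems, so the algorithm gives no certificate of unboundedness. Finally, we have not tested whether it removes the sensitivity to initialization observed in [10].

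## A Convergence proofs for Algorithm 1

### A.1 Proof of Lemma 3

Let $g_0=(4L)^{-m/\gamma}$. By (8), $\eta\le1+G/g_0$ for every $\eta>v(x)$. Hence $f-\eta\ge-3L-2LG/g_0$, and so

$$U_{2\nu^0}\ge-D,\qquad D:=3L+4L^2\nu^0/g_0^2 .$$

For $\nu\le\nu^0$, consider

$$E=\frac{U_\nu+D}{1/\nu-1/(2\nu^0)}=\frac{\gamma G^2}{2}+\frac{U_{2\nu^0}+D}{1/\nu-1/(2\nu^0)} .$$

The first expression shows that $E$ does not increase in a stabilization step or when $\eta$ is reoptimized. The second shows that $E$ does not increase when $\nu$ is reduced, and that $E\ge\gamma G^2/2$.

The initial value $E^0$ is at most $M^{O(p)}$. Indeed, the trial shift $\eta=1+2v(x^0)$ gives $G\le2^{m/\gamma}\eta$. So at every iterate $G^2\le2E^0$ and $0\le\Phi_\nu+D\le E^0/\nu$. By Lemma 2, the quantities $\eta$, $\mu$ and $|\Phi_\nu|$ are at most $M^{O(p)}$. By (4) and Lemma 2,

$$\bar s_i\ge\eta/q\ge\nu/(8q^2)\ge M^{-O(p)}.$$

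For $\|d\|\le1/L$, Assumption 1 and Gronwall's inequality give $1+v(x+d)\le3(1+\eta)$. Suppose $\|d\|\le\eta/(6qL(1+\eta))$ and hold $\eta$ fixed. Then each slack changes by at most half its value. On this ball, therefore, the first two $x$-derivatives of $U_\nu$ are bounded by $M^{O(p)}$. Thus there is $B_1=M^{O(p)}$ such that $\|\nabla\Phi_\nu(x)\|\le B_1$ and

$$\Phi_\nu(x+d)\le U_\nu(x+d,\eta)\le\Phi_\nu(x)+\nabla\Phi_\nu(x)^Td+B_1\|d\|^2\quad\text{for }\|d\|\le1/B_1 .$$

Next, $d^T\nabla^2\Phi_\nu\,d$ is the minimum of (6) over $\zeta$. Hence

$$\nabla^2f+\sum_i(\mu/\bar s_i)\nabla^2a_i\preceq\nabla^2\Phi_\nu\preceq\nabla^2_{xx}U_\nu .$$

We may therefore assume $\|\nabla^2\Phi_\nu(x)\|\le B_1$ and $B_1\ge2$.

If $\delta\ge B_1+B_1^2$, the direction in (7) satisfies $\|d\|\le1/B_1$ and $B_1\|d\|^2\le-\frac12\nabla\Phi_\nu^Td$, so it is accepted. The accepted $\delta$ is thus at most $M^{O(p)}$. By (7), the decrease is at least $\|\nabla\Phi_\nu\|^2/(4(B_1+\delta))$. ∎

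### A.2 Proof of Theorem 3

**Derivative bounds.** Use the notation of (6). Now $k\ge0$, so $U_\nu$ is convex on a convex domain. Let $Q^2$ be the expression in parentheses in (6). Then

$$\|b\|\le Q,\quad e^Tk\le Q^2,\quad|e^Tb|,|P'|\le\sqrt\gamma\,Q,\quad|u|\le2Q/\sqrt\gamma,\quad|P''|\le Q^2 .$$

If $Q=0$ then $u=0$ and $b=0$, and the variable bounds force $d=0$. So $\nabla^2U_\nu$ is positive definite.

Since the data are quadratic,

$$P'''=2\gamma u^3-6u^2e^Tb-6u\|b\|^2-2\sum_ib_i^3-3\sum_i(u+b_i)k_i,$$

$$U_\nu'''=\mu\big(P'''+6P'P''/\gamma+4P'^3/\gamma^2\big).$$

For $z=(x,\eta)$ and a direction $h$, put $\|h\|_z^2=h^T\nabla^2U_\nu(z)h/\mu(z)$. This is at least $Q^2$, so the bounds above give

$$|U_\nu'''|\le C\mu\|h\|_z^3,\qquad|(\log\mu)'|,\ |(\log\eta)'|,\ |(\log\bar s_i)'|\le3\|h\|_z . \tag{9}$$

**Newton steps.** By (9), the derivative of $t\mapsto1/\|h\|_{z+th}$ is bounded by $C$. Hence, for $\|h\|_z\le c$, the segment from $z$ to $z+h$ lies in the domain, and $\|h\|_{z+th}\le2\|h\|_z$ on it.

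Polarization of (9) gives $|\nabla^3U_\nu[h,h',h']|\le C\mu\|h\|_z\|h'\|_z^2$. Integrating, both $\mu$ and $\nabla^2U_\nu$ change along the segment by a factor of at most $1+C\|h\|_z$.

Define $\lambda(z)$ by $\lambda^2=\nabla U_\nu^T(\nabla^2U_\nu)^{-1}\nabla U_\nu/\mu$. Taylor's formula now gives an absolute constant $C_0\ge1$ such that, whenever $\lambda(z)\le1/C_0$:

- **(a)** If $U_\nu(z')\le U_\nu(z)$, then $\lambda(z')\le C_0\lambda(z)$. Indeed, $U_\nu(z+h)-U_\nu(z)\ge\mu(\|h\|_z^2/4-\lambda\|h\|_z)$ for $\|h\|_z\le c$, so convexity gives $\|z'-z\|_z\le4\lambda$.
- **(b)** The Newton point $z^+$ satisfies $\lambda(z^+)\le C_0\lambda^2$ and $U_\nu(z^+)\le U_\nu(z)-\mu\lambda^2/4$.

At an iterate, $\partial_\eta U_\nu=0$. So the direction (7) with $\delta=0$ is the $x$-part of the Newton direction for $U_\nu$, and $\nabla\Phi_\nu^Td=-\mu\lambda^2$. When $\lambda\le1/C_0$, it is accepted by (b). After $\eta$ is reoptimized, (a) shows that the new value of $\lambda$ is at most $C_0^2\lambda^2$.

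**Aggressive steps.** At fixed $z$, an aggressive step adds $(\beta/\sqrt\gamma)\mu\nabla P$ to the gradient. It does not decrease $\mu$ or the Hessian. Since $|P'|\le\sqrt\gamma\|h\|_z$, it increases $\lambda$ by at most $\beta$.

Take $\beta=1/(8C_0^4)$. If $\lambda\le\beta$ before an aggressive step, then $\lambda\le2C_0\beta$ after $\eta$ is reoptimized. After the next stabilization step, $\lambda\le4C_0^4\beta^2\le\beta$. Since $\lambda=0$ initially, these bounds hold throughout, and $\lambda$ converges quadratically for each $\nu$.

By Lemma 3, $\|\nabla\Phi_\nu\|\le B\lambda$, while $\eta\ge M^{-O(p)}$. So the test in A.2 is passed after $O(\log(p\log M))$ steps for each $\nu$. Lemma 2 completes the proof. ∎

## B Proof of Theorem 4

Letters introduced in this appendix are local to it. We fix two smooth functions:

- a bump $\chi(t)=\exp(-t^2/(1-t^2))$ for $|t|<1$, with $\chi=0$ elsewhere;
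- a step $H$, with $H=0$ on $(-\infty,0]$, $H'>0$ on $(0,1)$ and $H=1$ on $[1,\infty)$.

### B.1 A hidden curve

Let $n'=n-3$ and $N=\lfloor\exp(n'/10^5)\rfloor$. Draw independent uniform unit vectors $w_k\in\mathbb R^{n'}$, indexed by $k\in\mathbb Z/N\mathbb Z$. For any fixed unit vector $w$, the spherical cap bound [4] is

$$\Pr(w^Tw_k\ge t)\le\exp(-n't^2/2). \tag{10}$$

Call the family *admissible* if $|w_j^Tw_k|\le1/100$ for all $j\ne k$. By (10), this has probability at least $1/2$ for large $n$. Our distribution is obtained by conditioning on it.

Define the closed curve

$$\Gamma(\sigma)=\sum_k\chi\big((\sigma-k)/2\big)\,w_k,\qquad\sigma\in\mathbb R/N\mathbb Z .$$

Residues are represented in $(-N/2,N/2]$. At most four terms are nonzero, so $\|\Gamma\|\le4$ and each derivative of $\Gamma$ is bounded by an absolute constant. Moreover,

$$\|\Gamma(\sigma)-\Gamma(\sigma')\|\ge c\min\{|\sigma-\sigma'|,1\}. \tag{11}$$

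To see this, first suppose the $w_k$ are orthonormal. The curve is then regular and injective, and (11) follows from compactness and shift invariance. In the admissible case at most eight vectors are involved, and their Gram matrix has eigenvalues at least $0.93$.

Let $\rho(\xi)$ be the distance from $\xi\in\mathbb R^{n'}$ to the curve. The *tube* is the set $\{\rho<2r\}$, where $r\le1/10$ is a small absolute constant.

For $\xi$ in the tube, (11) confines the nearly closest parameters to a short interval, on which $\|\xi-\Gamma(\sigma)\|^2$ is strongly convex. So there is a unique closest parameter $\sigma(\xi)$. By the implicit function theorem, $\sigma$ and $\rho^2$ are smooth in the tube, with derivative bounds independent of $n$. Also $\nabla\sigma$ is a positive multiple of $\Gamma'(\sigma)$, has norm at least $c$, and is orthogonal to $\nabla\rho^2$.

Call $\xi$ *remote* if it lies in the tube and $|\sigma(\xi)|>N/4$.

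### B.2 A family of functions with a helix of stationary points

We use variables $(\xi,h,t)\in\mathbb R^{n'}\times\mathbb R\times\mathbb R$ and think of $t$ as the parameter. Let $R=\|\xi-\Gamma(0)\|$. Define $V$ and $\Psi$ by $V'(h)=2H(h+1)-1$, $\Psi'(R)=H(R-9)$ and $V(0)=\Psi(0)=0$. Set

$$I=A\,H\Big(\frac{h-3}{3}\Big)\chi(t/4),\qquad J=A\,H\Big(\frac{h+2}{8}\Big)\chi(t+2),$$

$$\Omega=\big(1-H(h-4)\big)\cos2\pi\sigma+H(h-4)\cos2\pi\big(\sigma-H(t)\big),$$

$$Z(\sigma,h,t)=I\,(1+\alpha\Omega)+\chi(\sigma/r)\,J,$$

$$W(\xi,h,t)=V(h)+\Psi(R)-H(2-h)\,\chi(R/11)-\chi(\rho/r)\,Z(\sigma,h,t).$$

The last term of $W$ is zero outside the tube.

Let $\mathcal B=\{(h,t):4\le h\le5,\ -2\le t\le1\}$. On $\mathcal B$, the ratio $\partial_hI/I$ is bounded below by a positive constant, and $\partial_hJ\ge0$. On the segment $t=-2$, $-1\le h\le4$, we have $\partial_hJ\ge cA$ and $\partial_h\Omega=0$. We can therefore choose $\alpha\in(0,1/2)$ small, and then $A$ large, so that

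$$\partial_hZ>V'(h)+H'(2-h)\quad\text{if }(h,t)\in\mathcal B,\ \text{ or if }\sigma=0,\ t=-2,\ h\le4. \tag{12}$$

(For $h\le-1$ the right side is $-1$, and the left side is nonnegative.)

The function $W$ is smooth and bounded below. Its first and second derivatives are bounded by absolute constants. It does not depend on $t$ on either of the regions $t\le-4$ and $t\ge4$.

**Lemma 4.** *There are an absolute constant $\delta_0>0$ and a smooth function $g(\xi,h,t)\in[-1,1]$, with first and second derivatives bounded by absolute constants, such that:*

*(a) $g=1-2H(t)$ if $\rho\ge r$, or $|h|\ge7$, or $|t|\ge5$. In the tube, $g$ is a function of $(\rho,\sigma,h,t)$ that does not depend on the vectors $w_k$.*

*(b) If $|g|<1$ and $\|\nabla_{\xi,h}W\|\le\delta_0$, then $\xi$ is remote.*

*Proof.* **Step 1: locating nearly stationary points.** Regard $Z$ as a function on $\mathbb R^3$ and define the closed set

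$$\mathcal C=\{(\sigma,h,t):\ \partial_\sigma Z=0,\ \ \partial_hZ=V'(h)+H'(2-h),\ \text{ and }\sigma=0\text{ if }h<2\}.$$

It does not depend on $n$ or on the $w_k$, and $-1\le h\le6$ on it.

We claim that for each $\delta>0$ there is $\delta_0>0$, depending only on $\delta$, with the following property. If $|t|\le5$ and $\|\nabla_{\xi,h}W\|\le\delta_0$, then $\rho<\delta$ and $(\sigma,h,t)$ is within $\delta$ of $\mathcal C$.

First, for $h\le3$ we have $I=0$ and

$$\|\nabla_\xi W\|\ge\Psi'(R)+H(2-h)\,|\chi'(R/11)|/44. \tag{13}$$

Off the support of $\chi(\rho/r)\chi(\sigma/r)$ this is immediate, because the gradient is radial. On that support $R\le Cr$, and $|\sigma|\le CR$ by (11). Consider

$$X=\xi-\Gamma(\sigma)+\sigma\Gamma'(\sigma)=\xi-\Gamma(0)+O(R^2).$$

Neither $\rho$ nor $|\sigma|$ decreases in the direction $X$, so the last term of $W$ has nonnegative derivative along $X$. For small $r$ we have $X^T\nabla R\ge R/2$ and $\|X\|\le2R$. This proves (13).

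Now suppose the claim fails. Take a sequence of counterexamples, in any dimensions, whose gradients tend to zero. The terms $V$ and $\Psi$ keep $h$ and $R$ bounded, so we may assume that $h,t,R,\rho$ converge.

If $\lim h<2$, then (13) gives $R\to0$. Hence $\rho\to0$ and $\sigma\to0$. Since $\partial_hW\to0$, the limit lies in $\mathcal C$.

If $\lim h\ge2$, then $\partial_h(\chi(\rho/r)Z)\to1$. The function $\chi(\rho/r)Z$ is nonnegative with bounded second derivatives, so it is bounded away from zero along the sequence. The two orthogonal components of $\nabla_\xi W$ then give $\rho\to0$ and $\partial_\sigma Z\to0$. Since $Z$ is $1$-periodic in $\sigma$ for $|\sigma|\ge1$, compactness shows that the distance to $\mathcal C$ tends to zero.

Both cases are contradictions, which proves the claim.

**Step 2: labelling $\mathcal C$.** By (12), $\mathcal C$ has no point with $(h,t)\in\mathcal B$. Outside $\mathcal B$ define

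$$\varphi(h,t)=\begin{cases}H(t)&h>5,\\0&h\le5,\ t\le-2,\\1&h\le5,\ t>-2.\end{cases}$$

There $\Omega=\cos2\pi(\sigma-\varphi)$. The function $\varphi$ is continuous except on the ray $\{t=-2,\ h<4\}$, where it jumps by one.

At each point of $\mathcal C$, the number $\sigma-\varphi$ lies in $\frac12\mathbb Z$. There are two cases.

- Suppose $I=0$, so that $\varphi\in\{0,1\}$. If $h<2$ then $\sigma=0$. If $h\ge2$ then $\partial_hZ=1$, so $Z=\chi(\sigma/r)J>0$, and $\partial_\sigma Z=0$ again gives $\sigma=0$.
- Suppose $I>0$. Where $\chi'(\sigma/r)J\ne0$ we have $\Omega=\cos2\pi\sigma$ and $0<|\sigma|<r$, so the two terms of $\partial_\sigma Z$ have the same sign. Hence $\partial_\sigma Z=0$ forces $\partial_\sigma\Omega=0$.

Give a point of $\mathcal C$ the label $-1$ if $\sigma-\varphi$ is a negative integer, and the label $+1$ otherwise.

The label is locally constant. Away from the ray this follows from the continuity of $\varphi$. Across the ray, $\sigma-\varphi$ changes from $\sigma$ to $\sigma-1$. This changes the label only if $\sigma=0$, and (12) excludes such points.

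For $|t|\ge4$ we have $I=0$ and $\sigma=0$, so the label equals $g_0(t):=1-2H(t)$. The labelled set is $1$-periodic in $\sigma$ on each of the regions $\sigma\ge2$ and $\sigma\le-2$. By compactness, the two label classes are a positive distance apart.

**Step 3: extending the label.** Choose $\delta\le r/2$ smaller than one fifth of that distance. Using mollified indicator functions, construct a smooth $g_1:\mathbb R^3\to[-1,1]$ with bounded derivatives such that:

- $g_1$ equals the label within $\delta$ of $\mathcal C$;
- $g_1=g_0$ at distance more than $2\delta$ from $\mathcal C$, and for $|t|\ge5$.

Set

$$g=g_0+H(2-2\rho/r)\,H(3-8|\sigma|/N)\,(g_1-g_0).$$

Property (a) is immediate. For (b), note that $|g|<1$ implies $|t|<5$, so Step 1 applies. If $|\sigma|\le N/4$, then both cutoffs equal one and $g=g_1=\pm1$, a contradiction. ∎

### B.3 The optimization problem

Let $F(t)=2-H((t+8)/16)$. Define $T$ by $T(0)=0$ and $T'(t)=-1+(2+C_1)H(t+7)$, where $C_1$ is an absolute bound on $|\partial_tW|$. For a small constant $c_1\in(0,1)$ depending on $K$, put

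$$\ell=\tfrac1{10}\log(1/\epsilon),\qquad\Lambda=c_1\ell,\qquad\omega=\ell\,\epsilon\exp(4\Lambda),\qquad D=\exp\big(\Lambda(2+g)\big).$$

The variables are $x=(\xi,h,t,u)\in\mathbb R^n$, and the problem is

$$f=u+\omega\,(W+T(t)),\qquad a_1=-u/D,\qquad a_2=-\exp(-\ell F(t)),\qquad a_3=u^2-1 .$$

**Proof of part 1.** For small $\epsilon$ we have $\omega\le1$. Since $2+g\ge1$ and $F\ge1$, the first two derivatives of $1/D$ and $a_2$ are bounded by absolute constants. Finally, $W+T$ is bounded below, $|u|\le1+v(x)$, $|f(0)|\le C$ and $v(0)=0$.

**Proof of part 2.** Fix $\theta$ and $\gamma$. For each $x$, the function

$$\theta+\sum_i\frac{\eta^2}{\eta-a_i}-q\eta=\theta-\gamma\eta+\sum_i\Big(a_i+\frac{a_i^2}{\eta-a_i}\Big)$$

has negative derivative on $\eta>v(x)$. It is positive near $v(x)$ and tends to $-\infty$. Its unique root depends continuously on $x$.

At this root, set $\tau=\theta/\eta$, $y_i=\eta/(\eta-a_i)$, $s_i=\theta/y_i$ and $\kappa=\gamma\eta$. These values solve (2a). So $r_D$ becomes a continuous vector field in $x$.

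This field points strictly outward on every face of the set

$$\{R\le10,\ |h|\le8,\ |t|\le9,\ |u|\le q\}.$$

On the first three types of face this follows from the terms $\Psi$, $V$ and $T$, since the constraints do not depend on the relevant variable there. On $|u|=q$ we have $a_3>0$, so $y_3>1$. By (4), the $u$-component $\tau-y_1/D+2uy_3$ then has the sign of $u$. Brouwer's theorem gives a zero of the field.

**Lemma 5.** *If $c_1$ and then $\epsilon$ are small enough in terms of $K$, every point of $\mathcal N_K(\theta)$ with $\epsilon\exp(-\Lambda)\le\theta\le\epsilon$ has remote $\xi$.*

*Proof.* Implied constants depend only on $K$, and $o(1)$ refers to $\epsilon\to0$. By (3), $\tau+e^Ty\le4K^2$. If $a_i>0$, then $s_i\le K\theta$ and hence $y_i\ge K^{-2}$. The $u$-component of $r_D$ gives

$$\tau+2uy_3=y_1/D+O(\theta). \tag{14}$$

Suppose $u\ge0$. Then $\tau+2uy_3=o(1)$. Thus $\kappa\ge\theta/(K\tau)>K\theta\ge r_G$, so $a^Ty>0$. This requires $a_3>0$, and then $u>1$ and $y_3\ge K^{-2}$. That contradicts $uy_3=o(1)$.

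Hence $u<0$, $a_1>0$ and $y_1\asymp1$. Note that $\theta D^3\le\epsilon^{1/10}$. By (14), $\tau\gtrsim1/D$. From $\tau a_1\le K\theta$ we get $|u|\lesssim\theta D^2=o(1/D)$. So (14) gives $\tau\asymp1/D$.

Next, $\tau|a_2|\gtrsim\epsilon^{1/2}$, which is much larger than $\theta$. Hence $s_2\asymp\tau|a_2|$, and

$$z:=\frac{y_2|a_2|\,\ell}{\tau\omega}\asymp\frac{\theta\ell}{\tau^2\omega}\asymp\frac{\theta}{\epsilon}\exp(2\Lambda g).$$

Divide the $(\xi,h,t)$-components of $r_D$ by $\tau\omega$. The contribution of $a_1$ has norm

$$\frac{y_1a_1\Lambda\|\nabla g\|}{\tau\omega}\lesssim c_1z\|\nabla g\|.$$

The tolerance becomes $K\theta/(\tau\omega)=o(1)$. With $e_t$ the unit vector in the $t$-direction, we obtain

$$\big\|\nabla W+(T'+zF')\,e_t\big\|\le O(c_1)\,z\|\nabla g\|+o(1). \tag{15}$$

If $g=1$, then $\nabla g=0$, $t<5$ and $z\gtrsim\exp(\Lambda)$. The $t$-component on the left of (15) is at most $-1$. For $t\le-7$ this holds because $T'=-1$ and $\partial_tW=0$. For $-7<t<5$ it holds because $F'\le-c$ and $z$ is large. This contradicts (15).

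If $g=-1$, then $\nabla g=0$, $t>-5$ and $z=o(1)$. The $t$-component is at least $1-o(1)$, which again contradicts (15).

Therefore $|g|<1$, and so $|t|<5$ and $F'\le-c$. For small $c_1$, the $t$-component of (15) gives $z\le C$. The other components then give $\|\nabla_{\xi,h}W\|\le O(c_1)+o(1)\le\delta_0$. Lemma 4(b) completes the proof. ∎

### B.4 Remote points cannot be found

We prove part 3 with $c_K=c_1/10$, so that $\epsilon\exp(-\Lambda)=\epsilon^{1+c_K}$. Fix the random bits of the algorithm and count its output as a final query. Suppose it makes at most $N/20$ queries. For the moment, do not condition on admissibility.

Define a simulated run, also limited to $N/20$ queries. Its $j$th query is answered by the formulas of B.2 and B.3, with the curve replaced by the arc $\Gamma([-3j-1,3j+1])$. If these formulas or their derivatives are undefined, a fixed default answer is given.

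The $j$th answer uses only the vectors $w_k$ with $|k|\le3(j+1)$. So the $\xi$-part $\xi^j$ of the $j$th query is independent of every $w_k$ with $|k|>3j$. By (10) and a union bound, with probability at least $1-N^2\exp(-n'/200)$,

$$w_k^T\xi^j<1/2\quad\text{whenever }\|\xi^j\|\le5\text{ and }|k|>3j. \tag{16}$$

Suppose (16) holds and the family is admissible. If $\xi^j$ lies in the tube, let $k$ be an integer nearest to $\sigma(\xi^j)$. Then $\|\xi^j\|\le5$ and

$$w_k^T\xi^j\ge\chi(1/4)-\tfrac3{100}-2r>\tfrac12 .$$

Hence $|k|\le3j$ and $|\sigma(\xi^j)|\le3j+\frac12$. The closest point on the curve is then interior to the arc used in the simulation, so the simulated answer is correct. If $\xi^j$ lies outside the tube, the answer is also correct, because all tube terms vanish near $\xi^j$.

By induction, the simulated run is the true run. None of its queries is remote, since $3N/20+\frac12<N/4$ for large $N$.

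By Lemma 5, the probability of success conditional on admissibility is at most $2N^2\exp(-n'/200)$. For a small absolute $c$ and large $n$, this is at most $\exp(-cn)$, and $\exp(cn)+1\le N/20$. Averaging over the random bits proves Theorem 4. ∎
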